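# Robust Invertibility without Minimum Phase: Mean-Square Universality of the BiLipREN and Its Cost in Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which square plants can be approximated in mean square by robustly invertible models. The input is a stationary ergodic signal of finite variance with an additive white Gaussian component. With two or more channels, a cascade of nine BiLipRENs of unrestricted width approximates every causal time-invariant plant with finite output variance, whatever its delays and zeros. With one channel, approximation is possible exactly when the output is monotone in the present input, as it is for linear and for strictly causal plants. The inverse of the same model can simultaneously approximate a second, unrelated plant (monotone in the same direction, if scalar). For contracting Lipschitz plants under white noise (monotone, if scalar), error $\varepsilon$ is attained with certified distortion polynomial in $1/\varepsilon$. Polynomial growth is necessary whenever the output is nonconstant and does not causally determine the input. For a pure delay under white noise, affine models need exponential distortion, and a nonlinear model has polynomial inverse gain only if its forward gain grows at least polynomially.

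## I. Introduction

Feedforward compensation, predistortion and internal model control all need a model that can be inverted, and the existence of an approximate inverse governs what feedback can achieve [4]. Zhang, Wang and Manchester [1], [2] proposed learning such models directly. Their BiLipREN is a recurrent equilibrium network [3] that is contracting and bi-Lipschitz and has a contracting inverse. It is trained by minimizing simulation error.

This raises two questions. Which plants can such models fit? How large must the ratio of the two Lipschitz bounds be? Linear theory suggests that the plant has to be minimum phase, and [1] accordingly adds an all-pass factor to model a delay, giving up the causal inverse. In this work we show that minimum phase is not needed for small mean-square simulation error. Delays and unstable zeros instead force the distortion to grow, and we bound that growth from both sides.

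### A. Inverses of Non-Minimum-Phase Systems

Unstable zero dynamics are usually handled by inner-outer factorization [5] or by noncausal inversion [6]. Periodic compensation removes some of the limitations of linear time-invariant design [7]. Periodic linear models can also fit a delay, but we show that their inverse gain is then exponentially large. The models constructed here are time-invariant and contracting, so they contain no autonomous clock. They take their timing from rare input values, following the marker method of symbolic dynamics and ergodic theory [8], [9].

### B. Approximation by Invertible Neural Networks

In dimension at least two, diffeomorphisms approximate arbitrary static maps in $L^p$ [10], and coupling networks approximate diffeomorphisms [11]. The closest construction to ours is that of Koehler, Mehta and Risteski [12]. They approximate distributions with three ill-conditioned coupling layers by storing one variable in the low-order digits of another. We borrow this idea in Lemma 3. Goujon [13] proves that certified 1-Lipschitz networks are universal by reducing to finite data, and Lemma 2 uses the same reduction with a different network.

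For dynamical systems, $L^p$ universality under random inputs is known without an invertibility constraint [14]. Density of causal bijections with causal inverses has been studied for couplings on a finite horizon [15]. These results do not give a time-invariant model whose inverse is stable for every signal over an infinite horizon. Expressivity is stated as a design goal in [2, Problem 2].

### C. Contributions

- We characterize the mean-square closure of the pairs (model, inverse) for the excitations of Definition 2. Nine BiLipREN layers and a sign attain it, with no all-pass factor and no extra channels (Theorem 1).
- For contracting Lipschitz plants under white noise, monotone in the present input if scalar, we show that polynomial certified distortion suffices (Theorem 2). This is optimal up to the exponent for nonconstant plants that are not causally invertible (Proposition 2).
- For the delay, we prove an exponential lower bound for affine models and a trade-off between forward and inverse gain for all causal models (Theorem 3).

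**Notation.** The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\|z\|_T^2=\sum_{t=0}^T|z_t|^2$. A prefix $\Delta$ denotes the difference between two evaluations. Scalar functions act on vectors coordinatewise. For a random signal,
$$\|z\|_{\rm rms}^2=\limsup_{T\to\infty}\frac{\mathbb E\|z\|_T^2}{T+1}.$$
*White noise* means independent $N(0,I_m)$ samples. We write $L=\log(1/\varepsilon)$.

## II. Preliminaries

A *model* is a finite-dimensional system
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),\qquad u_t,y_t\in\mathbb R^m,\tag{1}$$
with $f,h$ globally Lipschitz. It is *contracting* if any two state trajectories with the same input satisfy $|\Delta x_t|\le C\alpha^t|\Delta x_0|$, for fixed $C$ and $\alpha<1$. A causal operator $G$ is *$(\mu,\nu)$-bi-Lipschitz* if
$$\mu\|\Delta u\|_T\le\|\Delta G(u)\|_T\le\nu\|\Delta u\|_T\quad\text{for all }T.$$
The ratio $\nu/\mu$ is its *distortion bound*.

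**Definition 1.** A model is *robustly invertible* if each $h(x,\cdot)$ is bijective, the inverse system is again a model, both are contracting, and the input-output operator is bi-Lipschitz uniformly in the initial state.

These conditions imply the reconstruction bounds used to define the term in [1], [2].

A ReLU recurrent equilibrium network has the form
$$\begin{bmatrix}x_+\\ \tilde w\\ y\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}\begin{bmatrix}x\\ w\\ u\end{bmatrix}+\text{bias},\qquad w=\max(\tilde w,0),$$
where $x_+$ is the next state. Let $\nu>1$ and $c=(\nu+1/\nu)/2$. The network is a *BiLipREN with bounds $(1/\nu,\nu)$* if, for some $\Pi\succ0$ and diagonal $\Lambda\succ0$, the quadratic form
$$x^\top\Pi x-x_+^\top\Pi x_++2w^\top\Lambda(w-\tilde w)+2u^\top y-\frac{|u|^2+|y|^2}{c}\tag{2}$$
is positive definite in $(x,w,u)$ when the bias is omitted.

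This is the matrix inequality of [1, Thm. 2] with $\mu=1/\nu$. That theorem states that the network and its inverse are well-posed, contracting and $(1/\nu,\nu)$-bi-Lipschitz. A cascade of BiLipRENs is therefore robustly invertible. Its *certified distortion* is the product of the distortion bounds of its layers.

**Definition 2.** An *excitation* is a process $(u_t)_{t\in\mathbb Z}$ that is the sum of a stationary ergodic process of finite variance and an independent positive multiple of white noise. A *plant on $u$* is a map
$$P(u)_t=p(u_t,u_{t-1},\dots)$$
with $p$ Borel and $\mathbb E|P(u)_0|^2<\infty$. For $m=1$, it is *nondecreasing* if $p$ agrees almost surely with an extended-real Borel function that is nondecreasing in its first argument. *Nonincreasing* is defined likewise.

An excitation is ergodic, and $u_0$ has a positive density. Its conditional law given the past has no atoms. Examples are white noise and plant outputs with independent white measurement noise.

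**Remark 1.** Starting a contracting model in the remote past defines its steady-state response. This is a plant, and changing one input sample at a time gives
$$|p(u)-p(u')|\le C\sum_{j\ge0}\alpha^j|u_{-j}-u'_{-j}|.\tag{3}$$
The response from a fixed initial state converges to it exponentially in mean square. Hence rms errors do not depend on the initial state, and we start all approximating models from $x_0=0$.

## III. Strongly Monotone Layers with Finite Memory

We first isolate a class of layers that is convenient to design with, and then realize it by BiLipRENs.

### A. Switching Layers

Fix a memory length $n\ge1$. The state is the shift register $x_t=(u_{t-1},\dots,u_{t-n})$, and $W=(x,u)$ is called a *window*.

**Definition 3.** For $c\ge2$, a *$c$-layer* is a map $y_t=\psi(x_t,u_t)$ satisfying
$$|\Delta\psi-c\Delta u|^2\le(c^2-2)|\Delta u|^2+\frac{|\Delta x|^2}{4n}.\tag{4}$$

Summing (4) over time gives $\|\Delta y-c\Delta u\|_T^2\le(c^2-1)\|\Delta u\|_T^2$. So a $c$-layer is strongly input-output monotone in the sense of [1], and is $(1/(2c),2c)$-bi-Lipschitz. Each $\psi(x,\cdot)$ is bijective by the contraction mapping theorem.

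Call $\varphi:\mathbb R^m\to\mathbb R^m$ *$K$-increasing* if it acts on each coordinate by a function with slopes in $[1/K,K]$. The function may differ between coordinates. A single layer can choose among many such maps, provided that the information selecting the map has large amplitude.

**Lemma 1.** *Every $K$-increasing static map is a $2K$-layer. Moreover, let $\varphi_\alpha$ be $K$-increasing maps with $|\varphi_\alpha(u)-u|\le D$. Let $\mathcal X_\alpha$ be nonempty sets of windows at mutual distance at least $80KDn$. Then there is a $2K$-layer with $\psi(x,u)=\varphi_\alpha(u)$ on $\mathcal X_\alpha$, and $|\psi(x,u)-u|\le D$ everywhere.*

*Proof.* Put
$$\theta_\alpha(W)=\Big(1-\frac{\operatorname{dist}(W,\mathcal X_\alpha)}{40KDn}\Big)_+,\qquad \Psi(W,u)=u+\sum_\alpha\theta_\alpha(W)\big(\varphi_\alpha(u)-u\big).$$
At most one weight is nonzero at each $W$. Thus $\Psi(W,\cdot)$ is $K$-increasing, and $\Psi(\cdot,u)$ is $\eta$-Lipschitz with $\eta=1/(20Kn)$. Let $\psi(x,u)=\Psi((x,u),u)$. Then
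$$|\Delta\psi-2K\Delta u|^2\le\big((2K-1/K)|\Delta u|+\eta|\Delta W|\big)^2\le(4K^2-3)|\Delta u|^2+5K\eta|\Delta W|^2,$$
which implies (4). The static case is the same estimate with $\eta=0$. ∎

### B. Realization by BiLipRENs

**Lemma 2.** *The output map of a $c$-layer is a locally uniform limit of uniformly Lipschitz output maps of BiLipRENs. These networks have the same shift register as state, and bounds $(1/\nu,\nu)$ with $\nu=c+\sqrt{c^2-1}$.*

*Proof.* Set
$$z=\big(\sqrt{c^2-7/4}\;u,\ x/\sqrt{3n}\big),\qquad g(z)=\psi(x,u)-cu.$$
By (4), $|\Delta g|<|\Delta z|$ whenever $\Delta z\ne0$. Take finitely many distinct points $z_i$, and let $Z,Y$ have columns $z_i$ and $g_i=g(z_i)$. Define
$$d_i=\tfrac14(|z_i|^2-|g_i|^2),\qquad H_{ij}=\tfrac12z_i^\top z_j+\tfrac12g_i^\top g_j+d_j-d_i+\xi\mathbf 1_{i=j},\qquad b_i=2d_i-\xi,$$
with $\xi>0$ small. Consider the network
$$\tilde w=w-Hw+Z^\top z-b,\qquad y=cu+Yw.$$

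*Certificate.* The matrix $(d_j-d_i)$ is skew-symmetric, so without the bias
$$2w^\top(w-\tilde w)=|Zw-z|^2-|z|^2+|Yw|^2+2\xi|w|^2.\tag{5}$$
Let $V(x)=\frac1{2n}\sum_{i=1}^n(n+1-i)|x^i|^2$, where $x^i$ is the sample at lag $i$. Then $V(x)-V(x_+)=|x|^2/(2n)-|u|^2/2$. With $x^\top\Pi x=V(x)/c$ and $\Lambda=I/c$, the form (2) multiplied by $c$ equals
$$|Zw-z|^2+2\xi|w|^2+\frac{|u|^2}4+\frac{|x|^2}{6n}.$$
This is positive definite.

*Interpolation.* At $z=z_j$, let $w$ be the $j$th unit vector. Then
$$(w-\tilde w)_i=\tfrac14\big(|z_i-z_j|^2-|g_i-g_j|^2\big)-\xi\mathbf 1_{i\ne j}.$$
This vanishes for $i=j$, and is nonnegative otherwise if $\xi$ is small. So this $w$ is the unique equilibrium, and $Yw=g_j$.

*Convergence.* Any two equilibria satisfy $\Delta w^\top(\Delta w-\Delta\tilde w)\le0$. By (5), $z\mapsto Yw$ is 1-Lipschitz. Taking finer nets $\{z_i\}$ of larger balls completes the proof. ∎

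## IV. Universal Robustly Invertible Models

We first write the plant output on a finite block of quantized inputs, using three invertible steps. We then use markers to perform these steps with time-invariant monotone layers.

### A. A Causal Code in Three Steps

Fix $R\ge2$ and an odd integer $J$ with $\delta=2R/J\le1/2$. The alphabet $\mathcal A=\delta\mathbb Z\cap[-R,R]$ has $J$ letters, the extreme ones being $\pm(R-\delta/2)$. Put
$$\tau=\delta/(4J^{m+1}).$$
A block $a_1,\dots,a_n\in\mathcal A^m$ occupies scalar *slots* $(j,i)$, with time $j$ and channel $i$. If $m\ge2$, colour channel 1 red and the other channels blue. If $m=1$, colour even times red and odd times blue.

**Lemma 3.** *Let $p_j:\mathcal A^{mj}\to[-R+1,R-1]^m$ for $1\le j\le n$, with $p_j$ nondecreasing in $a_j$ if $m=1$. There are three steps, changing the red, the blue and again the red slots, with the following properties.*

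1. *In each step, the new value of a slot at time $j$ is a strictly increasing function of its old value. This function is determined by the slots of the other colour at times at most $j$, and is defined on the old values compatible with them.*
2. *All values lie in $\tau\mathbb Z\cap[-R+\delta/4,R-\delta/4]$.*
3. *The final value at time $j$ is within $\delta$ of $p_j(a_1,\dots,a_j)$ in maximum norm.*

*Proof.* Round $p_j$ down to $\bar p_j\in\mathcal A^m$. For a string of at most $m+1$ letters, let $\langle\cdot\rangle\in[0,\delta/4)$ be $\tau$ times its lexicographic rank among strings of the same length, counted from zero. A number $a+\langle s\rangle$, with $a\in\mathcal A$ and $s$ of known length, determines both $a$ and $s$. The new values are as follows, with $a_0=0$.

| Step | $m\ge2$ | $m=1$ |
|---|---|---|
| 1 (red) | $a_{j,1}+\langle a_{j,2},\dots,a_{j,m}\rangle$ | $a_j+\langle a_{j-1}\rangle$ |
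| 2 (blue) | $\bar p_{j,i}+\langle a_{j,1},\dots,a_{j,m}\rangle$ | $\bar p_j+\langle a_j,a_{j-1}\rangle$ |
| 3 (red) | $\bar p_{j,1}$ | $\bar p_j+\langle a_j\rangle$ |

Step 1 is a translation determined by the blue slots. Consider steps 2 and 3. If $m\ge2$, the other colour determines $a_1,\dots,a_j$, so the required function has a one-point domain. If $m=1$, the other colour determines $a_1,\dots,a_{j-1}$, and the old and new values are both strictly increasing in $a_j$. Properties 2 and 3 follow from the table. ∎

Extend each of these functions by linear interpolation, so that it is the identity outside $[-R-1,R+1]$. The extension and its inverse have slopes in $[\tau/(3R),3R/\tau]$ and move points by at most $3R$. The whole construction may also be translated by $\tau/2$, and its values then remain in $[-R,R]$.

### B. A Time-Invariant Model with Nine Layers

Set
$$A_1=\frac{720mnR^2}{\tau^2},\qquad A_2=\frac{200mnRA_1^2}{\tau},\qquad 0<\zeta\le\zeta_0:=\frac1{A_2(4A_1)^7\sqrt{m(n+1)}}.$$
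We use two lattices $\delta\mathbb Z+o$. The *mode* $o=0$ serves the model, and the mode $o=\tau/2$ serves its inverse. A sample is *clean* if none of its coordinates is within $\zeta\delta/2$ of a cell boundary $\delta(\mathbb Z+\frac12)+o$ of either mode. For $1\le M\le n$, put
$$\beta(u)=M\Pr(|u_0|_\infty>R-1)+\Pr\Big(\max_{0\le i\le n}|u_i|_\infty\le R+1\Big)+(n+1)\Pr(u_0\text{ is not clean}).$$

**Proposition 1.** *Let $\tilde p,\tilde q:(\mathbb R^m)^M\to[-R+1,R-1]^m$ be $\lambda$-Lipschitz in the maximum norms, and nondecreasing in their first argument if $m=1$. There is a cascade $G$ of nine layers, each a $c$-layer for some $c\le2A_2/\zeta$, such that for every excitation $u$ and every $t\ge n$,*
$$\mathbb E\big|G(u)_t-\tilde p(u_t,\dots,u_{t-M+1})\big|_\infty^2\le(3+\lambda)^2\delta^2+16R^2\beta(u)+16\,\mathbb E\big[|u_0|_\infty^2;\,|u_0|_\infty>R\big].\tag{6}$$
*The same bound holds with $(G^{-1},\tilde q)$ in place of $(G,\tilde p)$. Each layer, and its inverse, maps any signal $z$ to a signal bounded at time $t$ by a constant times $1+|z_t|$.*

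*Proof.* **Outer layers.** Let $S_o:\mathbb R\to\mathbb R$ be the increasing piecewise linear map defined on each cell of mode $o$ as follows. It fixes the endpoints, and it maps the central interval of length $(1-\zeta)\delta$ linearly onto the central interval of length $\zeta\delta$. Its slopes lie in $[\zeta,1/\zeta]$, and it moves points by at most $\delta$. Let $\Gamma$ be odd and continuous, with slope 1 on $[-R,R]$ and slope $A_2$ elsewhere. We take
$$G=(\Gamma\circ S_{\tau/2})^{-1}\circ\mathcal M\circ(\Gamma\circ S_0),$$
where $\mathcal M$ has seven layers. The outer maps are $(2A_2/\zeta)$-layers by Lemma 1.

**Markers.** A *marker of mode $o$* is a vector $\Gamma(\ell)$ with $\ell\in(\delta\mathbb Z+o)^m\setminus[-R,R]^m$. A coordinate of $\ell$ outside $[-R,R]$ is at distance at least $\tau/2$ both from that interval and from the other lattice. Hence every marker has a coordinate of magnitude at least $A_2\tau/2$, and markers of different modes are at least $A_2\tau/2$ apart.

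A *word* of mode $o$ and length $j\in\{0,\dots,n\}$ is a marker of that mode followed by $j$ samples from $(\mathcal A+o)^m$.

**Operations on words.** Apply Lemma 3 in mode 0 to $\tilde p$, and in mode $\tau/2$ to $\tilde q$. Each function is evaluated on the last $M$ samples, and the target is zero for $j<M$. To *amplify* a slot is to multiply it by $A_1$, and to *restore* it is to undo this. Perform the following operations, leaving the marker unchanged:

1. Amplify blue.
2. Apply step 1.
3. Restore blue and amplify red.
4. Apply step 2.
5. Restore red and amplify blue.
6. Apply step 3.
7. Restore blue.

We require layer $k$ of $\mathcal M$ to perform operation $k$ in mode 0, and the inverse of operation $8-k$ in mode $\tau/2$. In both modes, odd layers rescale and even layers code. Every slot other than the marker stays in $[-A_1R,A_1R]$.

**Realizing the operations.** For an odd layer, the *key* of a word is its mode and length. For an even layer, the key also includes the values of all its amplified slots. The key $\alpha$ determines the map $\varphi_\alpha$ to be applied to the last sample, which is the identity if the length is zero. Let $\mathcal X_\alpha$ consist of all windows that end with a word of key $\alpha$, in the form it has on entering this layer. Samples before the marker are arbitrary.

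Suppose two keys have different lengths. At the lag equal to the shorter length, one window has a marker and the other does not. If the lengths agree and the modes differ, the two markers occur at the same lag. In either case the sets are separated by at least
$$A_2\tau/2-A_1R\ge80mnRA_1^2.$$
Keys that differ only in amplified values give sets separated by at least $A_1\tau$.

For odd layers, extend multiplication by $A_1$ from $[-R,R]$ with slope 1. Lemma 1 then applies with $K=A_1$ and $D=mRA_1$. For even layers it applies with $K=3R/\tau$ and $D=3mR$, because $80KDn=A_1\tau$. This defines $\mathcal M$. Both $\mathcal M$ and $\mathcal M^{-1}$ are $(4A_1)^7$-Lipschitz, and they move each sample by at most $7mRA_1\le A_2$. Since each middle layer has bounded displacement and the outer layers are static, the last assertion of the proposition holds.

A prefix of a word is a word. So each layer transforms a whole word as required, wherever the word occurs in a signal. Conversely, suppose the transformed word occurs in the output of the layer. Since $\psi(x,\cdot)$ is injective, induction from the marker onwards shows that the original word occurs in the input. Thus $\mathcal M$ executes the code for $\tilde p$ on words of mode 0, and $\mathcal M^{-1}$ executes the code for $\tilde q$ on words of mode $\tau/2$.

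**Error.** Round the input samples to the lattice of mode 0. Outside an event of probability at most $\beta(u)$, the samples $u_{t-n},\dots,u_t$ are clean, and the last rounded sample outside $[-R,R]^m$ occurs at a time $s\in[t-n,t-M]$. On $[s,t]$, the input of $\mathcal M$ is then within Euclidean distance $A_2\zeta\delta\sqrt{m(n+1)}$ of a word.

Replacing that segment by the word changes the output of $\mathcal M$ at time $t$ by at most $\delta$. Lemma 3 contributes a further $\delta$. The map $\Gamma^{-1}$ is 1-Lipschitz and fixes $[-R,R]$, and $S_{\tau/2}^{-1}$ contributes $\delta$. Rounding the arguments of $\tilde p$ contributes $\lambda\delta$. The error is therefore at most $(3+\lambda)\delta$.

For every input, the displacement bound on $\mathcal M$ gives
$$|G(u)_t|_\infty\le\max(|u_t|_\infty+\delta,R)+1+\delta\le|u_t|_\infty+2R.$$
So on the exceptional event the error is at most $4\max(|u_t|_\infty,R)$. This proves (6). Exchanging the two modes proves the bound for $G^{-1}$. ∎

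### C. The Closure of Robustly Invertible Models

We can now prove the main result.

**Theorem 1.** *Let $P$ and $Q$ be plants on excitations $u$ and $v$ in $\mathbb R^m$. The following are equivalent.*

1. *For every $\varepsilon>0$ there is a robustly invertible model $F$ with*
$$\|F(u)-P(u)\|_{\rm rms}\le\varepsilon,\qquad\|F^{-1}(v)-Q(v)\|_{\rm rms}\le\varepsilon.$$
2. *The same holds with $F$ or $-F$ a cascade of nine BiLipRENs.*
3. *Either $m\ge2$, or $m=1$ and $P,Q$ are both nondecreasing or both nonincreasing.*

Taking $Q=0$ characterizes the plants that can be approximated when nothing is asked of the inverse.

*Proof.* Clearly 2) implies 1).

*1) implies 3).* Let $m=1$. In a robustly invertible model, $h(x,\cdot)$ is a homeomorphism of $\mathbb R$. Its direction does not depend on $x$, because $h(x,1)-h(x,0)$ is continuous and never zero. So the steady-state responses of the model and its inverse are monotone in the present sample, in a common direction. As $\varepsilon\to0$, pass to a subsequence along which this direction is constant and both responses converge almost surely. Their pointwise upper limits are the versions required in Definition 2.

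*3) implies 2).* If $m=1$, we may assume both plants are nondecreasing. Otherwise, replace $P,v,Q$ by $-P,-v,Q(-\,\cdot)$, and negate the resulting model.

First approximate $p,q$ in $L^2$ by bounded Lipschitz functions $\tilde p,\tilde q$ of $M$ samples. For $m=1$ this must preserve monotonicity. By truncation and rounding, $p$ is an $L^2$ limit of constants plus finite positive combinations of indicators $\mathbf 1\{p>a\}$. Define the Borel function of the past
$$\vartheta=\inf\{s\in\mathbb Q:p(s,u_{-1},u_{-2},\dots)>a\}\in[-\infty,\infty].$$
Since $\Pr(u_0=\vartheta)=0$, the indicator equals $\mathbf 1\{u_0>\vartheta\}$ almost surely. Approximate $\vartheta$ in probability, in the extended line, by bounded Lipschitz functions of finitely many past samples. Then replace the step by a steep increasing ramp. The same argument applies to $q$.

Next make the right side of (6) small for both excitations. Choose $R$ first: finite variance makes the last term, and $R^2M\Pr(|u_0|_\infty>R-1)$, tend to zero. Then choose $J$ to make $\delta$ small. Then choose $n$: the second term of $\beta$ tends to zero by ergodicity, since $\Pr(|u_0|_\infty>R+1)>0$. Finally choose $\zeta$: the third term of $\beta$ tends to zero because $u_0$ has a density.

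It remains to replace the $c_k$-layers of $G=G_9\circ\dots\circ G_1$ by the BiLipRENs $F_k$ of Lemma 2. Let $N_G=\prod_k2c_k$. For any signal $z$, put $z^k=G_k\circ\dots\circ G_1(z)$ and $z^0=z$. Telescoping gives
$$\|F(z)-G(z)\|_{\rm rms}\le N_G\sum_{k=1}^9\|F_k(z^{k-1})-G_k(z^{k-1})\|_{\rm rms}.\tag{7}$$
For $z=u$, the windows in (7) are bounded at time $t$ by a constant times $1+\sum_{i=0}^n|u_{t-i}|$. This bound is stationary and square integrable. The differences of the output maps tend to zero locally uniformly and have uniformly linear growth. By dominated convergence, (7) tends to zero.

The same holds for $z=G^{-1}(v)$, with $v$ in the bound. For this $z$,
$$\|F^{-1}(v)-z\|_{\rm rms}\le N_G\|G(z)-F(z)\|_{\rm rms},$$
so the inverses converge as well. ∎

### D. Polynomial Certified Distortion

**Theorem 2.** *Let $u$ be white noise, and let $P$ be the steady-state response of a contracting model (1), which need not be invertible. If $m=1$, assume that $h(x,\cdot)$ is nondecreasing for all $x$, or nonincreasing for all $x$. For every $\varepsilon\le\varepsilon_0(P)$ there is a cascade $F$ of nine BiLipRENs, up to sign, with*
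$$\|F(u)-P(u)\|_{\rm rms}\le\varepsilon$$
*and certified distortion at most $\varepsilon^{-Cm}$. Here $C$ is an absolute constant.*

*Proof.* Multiply $P$ by a constant so that $|p(0)|\le1$, the coefficients in (3) sum to at most 1, and $P$ is nondecreasing if $m=1$. The magnitude of this constant is restored in the last static layer, before Lemma 2 is applied.

Take $M=\lceil L^2\rceil$ and $R=4\sqrt L$. Obtain $\tilde p$ by setting all but the last $M$ samples to zero and clipping to $[-R+1,R-1]^m$. Before clipping, this function is 1-Lipschitz in the Euclidean norm, with mean of magnitude at most $1+\sqrt m$. By (3) and Gaussian concentration, $\|p-\tilde p\|_{L^2}=O(\varepsilon^2)$. We may take $\lambda=\sqrt m$ and $\tilde q=0$.

Choose $J$ with $\varepsilon^2/2\le\delta\le\varepsilon^2$, and set $n=\lceil\varepsilon^{-10}\rceil$ and $\zeta=\min(\zeta_0,\varepsilon^{20})$. For small $\varepsilon$,
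$$\Pr(|u_0|_\infty>R-1)\le\varepsilon^7,\qquad\Pr(|u_0|_\infty>R+1)\ge\varepsilon^9,\qquad\Pr(u_0\text{ is not clean})=O(\zeta).$$
The second term of $\beta$ is thus at most $e^{-1/\varepsilon}$, and the right side of (6) is $O(\varepsilon^4)$.

Since $J\le\varepsilon^{-3}$, each of $1/\tau$, $A_1$, $A_2$ and $1/\zeta$ is at most $\varepsilon^{-C'm}$, with $C'$ absolute. The replacement (7) makes the total error at most $\varepsilon$ without changing any $c_k$. The certified distortion is at most $\prod_k(2c_k)^2\le\varepsilon^{-Cm}$. ∎

## V. Lower Bounds on the Distortion

Throughout this section $u$ is white noise, and $G$ is any causal $(\mu,\nu)$-bi-Lipschitz operator. It may be time-varying and need not have a finite-dimensional realization. On each finite horizon, $G$ has closed range and is open by invariance of domain. Hence it is bijective, with a causal $1/\mu$-Lipschitz inverse.

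### A. Plants That Are Not Causally Invertible

For $y=P(u)$, define
$$d(P)^2=\mathbb E\big|u_0-\mathbb E[u_0\mid y_0,y_{-1},\dots]\big|^2,\qquad s(P)^2=\mathbb E|y_0-\mathbb Ey_0|^2.$$

**Proposition 2.** *If $\|G(u)-P(u)\|_{\rm rms}\le\varepsilon$, then $\mu\,d(P)\le\varepsilon$ and $\sqrt m\,\nu\ge s(P)-2\varepsilon$. Consequently, if $P$ is as in Theorem 2 and $d(P)s(P)>0$, the infimal distortion $\kappa(\varepsilon)$ of robustly invertible models with error at most $\varepsilon$ satisfies*
$$\log\kappa(\varepsilon)=\Theta\big(\log(1/\varepsilon)\big).$$

*Proof.* The signal $G^{-1}(y)$ is a causal estimate of $u$, so
$$d(P)\le\|u-G^{-1}(y)\|_{\rm rms}\le\varepsilon/\mu.$$
For an independent copy $u'$ of $u$,
$$\sqrt2\,s(P)=\|P(u)-P(u')\|_{\rm rms}\le2\varepsilon+\nu\sqrt{2m}.$$
Thus $\nu/\mu$ is at least a constant times $1/\varepsilon$. Theorem 2 gives the upper bound. ∎

**Remark 2.** Every strictly causal plant has $d(P)=\sqrt m$. Also $d(P)>0$ for a stable linear plant whose transfer matrix satisfies $P(z_0)a=0$ with $|z_0|>1$ and $a\ne0$. To see this, scale $a$ so that $\operatorname{Re}a\ne0$. The Gaussian variable $\sum_{t\le0}\operatorname{Re}(z_0^ta)^\top u_t$ is then independent of $(y_t)_{t\le0}$ but correlated with $u_0$.

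### B. The Cost of a Delay

Let $\mathcal D(u)_t=u_{t-1}$. The construction of Section IV uses both nonlinearity and a large forward gain. Both are needed for polynomial distortion, although $\mathcal D$ is linear and has gain one.

**Theorem 3.** *Suppose $\|G(u)-\mathcal D(u)\|_{\rm rms}\le\varepsilon$.*

1. *If $G$ is affine and $\varepsilon<1/3$, then $\mu\le(3\varepsilon)^{\lfloor1/(8\varepsilon^2)\rfloor}$.*
2. *If $\nu\ge1$ and $\varepsilon$ is below an absolute constant, then*
$$\log\frac1\mu\ \ge\ \frac{L^3}{5000\,m^2\log^2(8\nu L)}.\tag{8}$$

In particular, an inverse gain $1/\mu\le\varepsilon^{-a}$ forces $\nu\ge\varepsilon^{-1/(71m\sqrt a)}/(8L)$.

*Proof.* For Claim 1), let $N=\lfloor1/(8\varepsilon^2)\rfloor$. On some block of $N$ consecutive times, the total mean-square error is at most $2N\varepsilon^2$. The corresponding diagonal sections of the two operators therefore satisfy, in Frobenius norm,
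$$\|G_N-\mathcal D_N\|_F^2\le2N\varepsilon^2\le\tfrac14.$$
The matrix $\mathcal D_N$ has $m(N-1)$ singular values equal to 1. So $G_N$ has $m(N-1)$ singular values at least $1/2$, and the rest are at least $\mu$. Moreover $G_N$ is block triangular, and $\mathcal D_N$ has zero diagonal blocks. The arithmetic-geometric mean inequality, applied to the squared singular values of the diagonal blocks, gives
$$2^{-m(N-1)}\mu^m\le|\det G_N|\le(2\varepsilon^2)^{mN/2}.$$
This proves Claim 1).

For Claim 2), put
$$b=8\nu L,\qquad k=\Big\lfloor\frac{L}{24m\log b}\Big\rfloor,\qquad N=k^2,\qquad\rho=\varepsilon^{1/3}.$$
If $k=0$, then (8) follows from $\mu\le\varepsilon$, which holds by Proposition 2. Assume $k\ge1$, and note that $N+1\le L^2$.

**Reduction to a block.** By averaging, we can choose $N+1$ consecutive times, relabelled $0,\dots,N$, and fix all earlier inputs so that the following holds. The induced map $Y$ of $(\mathbb R^m)^{N+1}$ is causal and $(\mu,\nu)$-bi-Lipschitz, and the errors $e_t(u)=Y_t(u)-u_{t-1}$ satisfy
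$$\sum_{t=0}^N\mathbb E|e_t(u)|^2\le2L^2\varepsilon^2.\tag{9}$$
Each $e_t$ is $2\nu$-Lipschitz and depends only on $u_0,\dots,u_t$.

**A widening tube.** For $0\le t\le N$, let $r_t=\varepsilon^{1/2}b^{\lfloor t/k\rfloor}$. Since $b^k\le\varepsilon^{-1/24}$, we have $r_t\le\rho$. Define
$$B=\{d:\ |d_j|\le r_{j+1}\text{ for }0\le j<N,\ \ d_N=0\},$$
$$\mathcal Z=\{z:\ |e_t(z+d)|\le r_t\text{ for all }d\in B\text{ and }0\le t\le N\}.$$
All $d\in B$ satisfy $|d|\le L\rho\le1$. We claim that $\mathcal Z$ has standard Gaussian measure at least $1/2$.

Fix $t$, and let $i=\lfloor t/k\rfloor$. The components $d_j$ with $j+1<ik$ have total norm at most $Lr_t/b=r_t/(8\nu)$. At most $k+1$ other components affect $e_t$. They range over a subset of a ball of radius $Lbr_t$, in dimension at most $2mk$. This subset has an $r_t/(8\nu)$-net of size at most
$$(1+16\nu Lb)^{2mk}\le b^{6mk}\le\varepsilon^{-1/4}.$$
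Extend the net points by zero. For each $d\in B$ there is then a net point $d'$ with $|e_t(z+d)-e_t(z+d')|\le r_t/2$.

For standard Gaussian $z$, the Cauchy-Schwarz inequality gives $\Pr(z+d'\in E)\le e^{|d'|^2/2}\Pr(z\in E)^{1/2}$. Together with (9) and $r_t^2\ge\varepsilon$, this yields
$$\Pr\big(|e_t(z+d')|>r_t/2\big)\le5L\sqrt\varepsilon.$$
A union bound over $t$ and the net points gives $\Pr(z\notin\mathcal Z)\le5L^3\varepsilon^{1/4}\le1/2$. This proves the claim. The Gaussian density is at most 1, so $\operatorname{vol}\mathcal Z\ge1/2$.

**Exact tracking inside the tube.** For $z\in\mathcal Z$, the continuous map
$$d\mapsto\big(-e_1(z+d),\dots,-e_N(z+d),0\big)$$
sends $B$ into itself. By Brouwer's theorem it has a fixed point. The corresponding input $u=z+d$ satisfies $Y_t(u)=z_{t-1}$ for $1\le t\le N$, and $u_N=z_N$. It lies in
$$\Omega=\{u:\ |e_t(u)|\le\rho\text{ for }0\le t\le N\}.$$
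Thus the Lipschitz map $\Phi(y)=(y_1,\dots,y_N,Y^{-1}(y)_N)$ satisfies $\Phi(Y(\Omega))\supseteq\mathcal Z$.

**Volume.** For $y\in Y(\Omega)$, each $y_t$ lies in a ball of radius $\rho$ about $u_{t-1}$. This centre is determined by $y_0,\dots,y_{t-1}$, because $Y^{-1}$ is causal. By Fubini's theorem,
$$\operatorname{vol}Y(\Omega)\le(2\rho)^{m(N+1)}.$$
Almost everywhere, $|\det D\Phi|=|\det\partial_{y_0}Y^{-1}(y)_N|\le\mu^{-m}$. The area formula gives
$$\tfrac12\le\mu^{-m}(2\rho)^{m(N+1)}.$$
Hence $\mu\le(4\rho)^{N+1}\le\varepsilon^{(N+1)/4}$ for small $\varepsilon$. Finally,
$$N+1\ge\frac{(k+1)^2}2\ge\frac{L^2}{1152\,m^2\log^2b},$$
which proves (8). ∎

## VI. Examples

### A. Dead Time without an All-Pass Factor

Consider the scalar delay under white noise. A stable linear time-invariant model $\sum_jg_jz^j$ with error less than $1/2$ differs from $z$ by less than $|z|$ on the circle $|z|=2^{-1/2}$. By Rouché's theorem it vanishes inside that circle, so it has no stable causal inverse.

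A periodic linear model does better. Take $y_t=u_{t-1}+\varepsilon u_t$, and drop the first term once every $\lceil\varepsilon^{-2}\rceil$ steps. The error is at most $\sqrt2\,\varepsilon$, and the logarithm of the distortion is $O(\varepsilon^{-2}L)$. Together with Section V, this gives the following orders for small $\varepsilon$.

| Model class | Logarithm of the least distortion |
|---|---|
| Linear time-invariant | no such model |
| Linear time-varying | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
| Nine time-invariant BiLipRENs | $\Theta(\log(1/\varepsilon))$ |

The last row also holds for $x_{t+1}=0.9\tanh x_t+u_{t-d}$, $y_t=x_t$, a discrete-time counterpart of the delayed system in [1]. That plant is contracting, strictly causal and nonconstant, so Theorem 2 and Proposition 2 apply.

### B. What the Fit Says about the Inverse

Let $m\ge2$, and let $v$ be the output $P(u)$ plus independent white measurement noise. Apply Theorem 1 with $Q(v)_0=\mathbb E[u_0\mid v_0,v_{-1},\dots]$. One model then simulates the plant to accuracy $\varepsilon$, while its exact inverse is within $\varepsilon$ of the optimal causal estimator of the input.

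The theorem applies equally with $Q=0$, even when $P$ is the identity. It then gives an equally accurate robustly invertible model whose inverse returns almost nothing from the measurements. So a small simulation error validates the inverse only in combination with a numerical bound on $1/\mu$.

## VII. Conclusions

For stationary ergodic excitations with a white Gaussian component, the only obstruction to mean-square approximation by robustly invertible models is monotonicity in the present input, and it arises only for a single channel. Nine BiLipREN layers and a sign attain the whole closure. For the contracting plants of Theorem 2, polynomial distortion suffices, and delays and unstable zeros make it necessary.

The approximation is for fixed excitations and is not uniform over inputs. We give no useful bound on the width, and we do not claim that nine layers is minimal. The exact polynomial exponent remains open. So does the optimal inverse gain for the delay at a fixed forward gain $\nu>1$, which lies between (8) and the bound of the periodic linear model.

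## References

[1] Y. Zhang, R. Wang and I. R. Manchester, "Robustly invertible nonlinear dynamics and the BiLipREN: Contracting neural models with contracting inverses," arXiv:2505.03069, 2025.

[2] Y. Zhang, R. Wang and I. R. Manchester, "Robustly invertible nonlinear dynamics and the BiLipREN: From inversion-based control to generative trajectory modelling," arXiv:2607.10026, 2026.

[3] M. Revay, R. Wang and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Autom. Control*, vol. 69, no. 5, 2024.

[4] G. Zames, "Feedback and optimal sensitivity: Model reference transformations, multiplicative seminorms, and approximate inverses," *IEEE Trans. Autom. Control*, vol. 26, no. 2, 1981.

[5] J. A. Ball and J. W. Helton, "Inner-outer factorization of nonlinear operators," *J. Funct. Anal.*, vol. 104, no. 2, 1992.

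[6] S. Devasia, D. Chen and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, no. 7, 1996.

[7] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, no. 11, 1985.

[8] G. A. Hedlund, "Endomorphisms and automorphisms of the shift dynamical system," *Math. Systems Theory*, vol. 3, 1969.

[9] M. Keane and M. Smorodinsky, "Bernoulli schemes of the same entropy are finitarily isomorphic," *Ann. of Math.*, vol. 109, 1979.

[10] Y. Brenier and W. Gangbo, "$L^p$ approximation of maps by diffeomorphisms," *Calc. Var. Partial Differential Equations*, vol. 16, 2003.

[11] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda and M. Sugiyama, "Coupling-based invertible neural networks are universal diffeomorphism approximators," *NeurIPS*, 2020.

[12] F. Koehler, V. Mehta and A. Risteski, "Representational aspects of depth and conditioning in normalizing flows," *ICML*, 2021; arXiv:2010.01155.

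[13] A. Goujon, "Universality of certifiably 1-Lipschitz ReLU networks," arXiv:2611.37762, 2026.

[14] L. Gonon and J.-P. Ortega, "Reservoir computing universality with stochastic inputs," arXiv:1807.02621, 2018.

[15] M. Beiglböck, G. Pammer and S. Schrott, "Denseness of biadapted Monge mappings," arXiv:2210.15554, 2022.
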